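# Lagrangian Relaxation with Aggregated Constraints for the Star-Star Concentrator Location Problem: The Exact Worst-Case Ratio

Claude

*Autonomous unpublished manuscript*

The star-star concentrator location problem (SSCLP) with capacity $k\ge2$ and arbitrary non-negative costs is studied. Mirzaian proved that its optimum is at most $k$ times the Lagrangian bound. He asked whether this ratio can be improved, and proposed keeping the sum of the relaxed assignment equations in the subproblem. That equation is shown to leave the ratio at $k$. The proposal is then extended to all weighted sums of the assignment equations over abelian groups of order at most $N$, used simultaneously through Lagrangian decomposition. For every $N\ge2$ the worst-case ratio of the resulting bound is exactly $\lceil k/2\rceil$. Thus parity conditions essentially halve the ratio, and no larger fixed order improves it further. A ratio of at least $(1-\varepsilon)k/2$ already occurs with $O_\varepsilon(k^2\log(kN))$ terminals, so for fixed $k$ it survives groups of exponential order. The examples have 0–1 costs and do not satisfy the triangle inequality.

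## I. INTRODUCTION

In SSCLP, each of $n$ terminals must be connected either to a central site or to a concentrator installed at one of $m$ potential sites. A concentrator accepts at most $k$ terminals. The total cost of installations and connections is to be minimized.

Mirzaian [13] showed that the optimum is at most $k$ times the value of the linear programming relaxation, and hence at most $k$ times each of his Lagrangian bounds. The first of his closing questions is whether this guarantee can be improved. The third suggests a method: when the assignment equations are moved into the objective function, keep their sum as a constraint of the subproblem.

One could equally keep the sum over a subset of the terminals, several weighted sums, or congruences. The subproblem remains a dynamic program whose size is governed by the number $N$ of values that the sums can take. The weights may be chosen after the costs are seen, and many subproblems may be combined by Lagrangian decomposition [11]. We determine how far this method can go for general non-negative costs. Its worst-case ratio is exactly $\lceil k/2\rceil$ for every $N\ge2$ (Theorem 4). For fixed $k$, no ratio below $k/2$ is possible unless $N$ is exponential in $n$ (Theorem 5).

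Strengthening a Lagrangian dual by group constraints is due to Bell and Shapiro [4]. Lagrangian bounds for capacitated location, including some with an aggregate constraint, are compared in [7]. The closest lower bounds known to us are those of Kolliopoulos and Moysoglou [12]. They show that the ratio remains unbounded, even for metric costs, after many Sherali–Adams rounds or after adding the flow cover and effective capacity inequalities of [1]. Their examples have ratio of order $k^{1/3}$, or $n^{1/4}$, and Mirzaian's single equation closes the gap on them. Our relaxation contains the same inequalities once $N>mn$. For non-metric costs we obtain its exact ratio in $k$, and a ratio $\Omega(\sqrt{n/\log n})$ when $N$ is polynomial in $n$.

Bodur et al. [5] show that aggregation gains at most a factor of two over single-row cuts for pure packing or covering programs, and that this fails for general integer programs. The formulation of SSCLP is of neither pure type. For hypergraph matching, repeated Chvátal–Gomory rounding is known to roughly halve the gap [16].

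Our lower bounds concern a class of relaxations and do not imply hardness of approximation. The greedy algorithm has a logarithmic ratio for covering with hard capacities [17], and the metric problem has a different relaxation with constant ratio [3].

## II. NOTATION, ASSUMPTIONS, AND THE RELAXATIONS

The optimal value of a problem Q is written $v(\mathrm Q)$. We put $a^+=\max\{0,a\}$ and take logarithms to base 2. The costs $c_{ij}$ and $d_j$ are non-negative integers, with no further relations assumed. Throughout, $k\ge2$. With the index $j=0$ standing for the central site, the problem is

$$v(\mathrm P)=\min\ cx+dy \tag{P}$$

subject to

(i) $\sum_{j=0}^m x_{ij}=1,\qquad 1\le i\le n$;

(ii) $\sum_{i=1}^n x_{ij}\le ky_j,\qquad 1\le j\le m$;

(iii) $x_{ij},y_j\in\{0,1\}$.

Let $X$ be the set defined by (ii) and (iii). In a point of $X$ a terminal may be connected several times or not at all.

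An *aggregate* $g$ consists of a finite abelian group $\Gamma$ and weights $g_1,\dots,g_n\in\Gamma$. Its *order* is $|\Gamma|$. Let $X(g)$ be the set of points of $X$ satisfying

$$\sum_{i=1}^n\Big(\sum_{j=0}^m x_{ij}-1\Big)g_i=0\quad\text{in }\Gamma. \tag{1}$$

For a family $\Phi$ of aggregates, define

$$v(\mathrm{LD}(\Phi))=\min\Big\{cx+dy:\ (x,y)\text{ satisfies (i)},\ (x,y)\in\bigcap_{g\in\Phi}\operatorname{conv}X(g)\Big\}.$$

By [10, 11], this is the value of the Lagrangian dual that has one subproblem for each $g\in\Phi$, with multipliers on (i) and on the equations identifying the copies of $(x,y)$. It is a lower bound on $v(\mathrm P)$. We write $\mathrm{LD}_N$ when $\Phi$ consists of *all* aggregates of order at most $N$.

Two observations indicate the strength of $\mathrm{LD}_N$.

(a) Take $p$ linear combinations of the equations (i), with integer weights of absolute value at most $B$. On $X$ each is violated by at most $Bmn$, so it is equivalent to a congruence modulo $Bmn+1$. Together they form an aggregate of order $(Bmn+1)^p$. The case $p=B=1$ already implies the flow cover and effective capacity inequalities.

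(b) $\mathrm{LD}_N$ satisfies every Chvátal–Gomory cut derived from $\operatorname{conv}X$ and (i) whose multipliers $\theta_i$ on (i) have a common denominator at most $N$. Indeed, let the linear inequality $a(x,y)\ge b$ be valid on $X$, and suppose that $a(x,y)+\sum_{i,j}\theta_ix_{ij}$ has integer coefficients. Take $g_i=\theta_i \bmod 1$. On $X(g)$ the number $a(x,y)+\sum_i\theta_i$ is an integer, so it is at least $\lceil b+\sum_i\theta_i\rceil$. Under (i), this inequality is the cut.

## III. TWO SPECIAL RELAXATIONS OF P

### A. The Cardinality Equation

The equation proposed in [13] is $\sum_{i,j}x_{ij}=n$. It is the aggregate $g^0$ with $\Gamma=\mathbb Z_{mn+1}$ and all weights equal to 1. The following elementary result shows what it achieves.

**Theorem 1.** For an aggregate $g$ of order $N$, a linear function can be minimized over $X(g)$ in $O(mnkN)$ steps, and $\mathrm{LD}(\{g\})$ is equivalent to a linear program with $O(mnkN)$ variables and constraints. The worst-case ratio of $v(\mathrm P)$ to $v(\mathrm{LD}(\{g^0\}))$ is exactly $k$.

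*Proof.* Fix the variables one at a time, site by site, taking $y_j$ before $x_{1j},\dots,x_{nj}$. Record the partial sum $\sum x_{ij}g_i$ and the remaining capacity of the current concentrator. The points of $X(g)$ then correspond to the source-sink paths of an acyclic network with $O(mnkN)$ arcs. Hence $\operatorname{conv}X(g)$ is a linear image of the polytope of unit flows in this network. This proves the first statement.

The ratio is at most $k$ by [13, Theorem 5]. For the reverse inequality take two clusters. The first has $k+1$ terminals and two concentrators, of costs 0 and 1. The second has $k$ terminals and two concentrators of cost 0. Connections inside a cluster cost 0 and all others cost 1. Then $v(\mathrm P)=1$.

Select all concentrators of cost 0. With probability $1-1/k$, make $k$ connections in the first cluster and $k+1$ in the second. With probability $1/k$, also select the concentrator of cost 1, and make $2k$ connections in the first cluster and one in the second. Permute the terminals of each cluster at random. Every outcome has $n=2k+1$ connections. The mean satisfies (i) and costs $1/k$. ∎

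### B. Parity Conditions

The case $k=2$ of SSCLP is solvable in polynomial time [14]. This suggests paying for the terminals of a concentrator in pairs. We use the following theorem of Edmonds and Johnson [8]; see also [15, Chapter 36]. Its inequalities are $\{0,\frac12\}$-cuts in the sense of [6].

*Let $M$ be an integer matrix in which the absolute values in each column sum to at most 2, and let $b$ be an integer vector. For a set $S$ of rows, let $\mathrm{odd}(S)$ be the set of columns whose entries in $S$ have an odd sum. The convex hull of the non-negative integer solutions of $M\xi=b$ is given by $M\xi=b$, $\xi\ge0$, and*

$$\sum_{l\in \mathrm{odd}(S)}\xi_l\ge1\qquad\text{whenever }\sum_{i\in S}b_i\text{ is odd}. \tag{2}$$

*A linear function can be minimized over these integer solutions in polynomial time.*

**Theorem 2.** A feasible solution of P with cost at most $\lceil k/2\rceil\,v(\mathrm{LD}_2)$ exists and can be found in polynomial time.

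*Proof.* Consider the following problem in non-negative integers $x,z,s,s'$:

$$v(\mathrm M)=\min\ cx+dz \tag{M}$$

subject to (i) and

$$\sum_{i=1}^n x_{ij}+s_j=k,\qquad s_j+2z_j-s'_j=k,\qquad 1\le j\le m. \tag{3}$$

Its matrix satisfies the hypothesis above. By (3), at most $\min\{k,2z_j\}$ terminals are connected to site $j$. Setting $y_j=\min\{1,z_j\}$ therefore turns an optimal solution of M into a feasible solution of P with cost at most $v(\mathrm M)$.

Put $\kappa=\lceil k/2\rceil$. Define an affine map $\xi(x,y)=(x,z,s,s')$ by

$$z_j=\kappa y_j,\qquad s_j=k-\sum_i x_{ij},\qquad s'_j=2\kappa y_j-\sum_i x_{ij}.$$

It sends every point of $X$ to a non-negative integer vector satisfying (3).

Let $S$ be a set of rows of M whose right-hand sides have an odd sum. Take $\Gamma=\mathbb Z_2$, with $g_i=1$ exactly when the $i$th equation of (i) belongs to $S$. For $(x,y)\in X(g)$, the vector $\xi(x,y)$ satisfies the sum of the rows in $S$ modulo 2. It therefore satisfies (2) for this $S$. Since $\xi$ is affine, the same holds on $\operatorname{conv}X(g)$.

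It follows that $\xi$ sends an optimal solution $(x,y)$ of $\mathrm{LD}_2$ into the convex hull of the feasible solutions of M. Hence $v(\mathrm M)\le cx+\kappa\,dy\le\kappa\,v(\mathrm{LD}_2)$. ∎

## IV. A FAMILY OF EXAMPLES

We construct networks in which $R$ terminals are in excess of the free capacity. Each concentrator that must be paid for belongs to an edge of a graph. It can remove only two units of the excess, one through each end of the edge. We then give a fractional point that removes almost $k$ units per unit of cost.

This one point must be written as a mixture of points of $X(g)$ for every $g$. Giving one point a different explanation for each constraint is the local-to-global method used in [12]. Here an aggregate may involve every terminal, so we first have to find violations of (i) that it does not detect. Where it forbids violations at one end of an edge, we attribute the load of the paid concentrator to the other end.

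### A. The Network

Fix $N\ge2$, an integer $r\ge1$, and $0<\delta\le1/6$. Put

$$R=kr,\qquad L=2R\Big[4\big(2k^2N/\delta^2\big)^{1/r}\Big]^{2/\delta^2}. \tag{4}$$

By Friedman's theorem [9], there are $D\ge4$ and $t_0$, depending only on $\delta$, such that for every $t\ge t_0$ some simple $D$-regular graph on $t$ vertices has second largest eigenvalue at most $\delta D$. Let $G=(V,E)$ be such a graph, where $t$ is the least multiple of $k$ with

$$t\ge\max\{t_0,\ (D+1)L/\delta\}. \tag{5}$$

In particular $t\ge8R$. Let $E(A)$ denote the set of edges with both ends in $A\subseteq V$. Splitting the incidence vector of $A$ into a constant vector and one orthogonal to it gives the standard bound [2]

$$|E(A)|/|E|\le a^2+\delta a(1-a),\qquad a=|A|/t. \tag{6}$$

There are four kinds of concentrators: a *pool* of $(t-R)/k$ concentrators, a concentrator $C_u$ for each $u\in V$, and concentrators $C_e$ and $C'_e$ for each $e\in E$. Each $C'_e$ costs 1 and all the others cost 0. The terminals are as follows.

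| Terminal | Range | Sites reached at cost 0 |
|---|---|---|
| $T_{u0}$ | $u\in V$ | the pool and $C_u$ |
| $T_{ui}$ | $u\in V,\ 1\le i\le k$ | $C_u$ and every $C_e$ with $u\in e$ |
| $T_{ei}$ | $e\in E,\ 1\le i\le k$ | $C_e$, $C'_e$, and the pool |

All other connections, including those to the central site, cost 1. We have

$$m\le n=(k+1)t+kDt/2\le k(D+1)t. \tag{7}$$

**Lemma 1.** For this network, $v(\mathrm P)\ge\lceil R/2\rceil$.

*Proof.* In a feasible solution, let $S$ be the set of edges $e$ for which $C'_e$ is selected. Let $W$ be the set of vertices on no edge of $S$, so that $|W|\ge t-2|S|$. Consider the terminals $T_{ui}$ with $u\in W$ and $0\le i\le k$, together with the terminals $T_{ei}$ with $e\notin S$. Their number is $(k+1)|W|+k|E\setminus S|$.

At cost 0 they can use only the pool, the $C_u$ with $u\in W$, and the $C_e$ with $e\notin S$. These have total capacity $t-R+k|W|+k|E\setminus S|$. So at least $R-2|S|$ of the terminals pay 1. The total cost is an integer not less than $|S|+(R-2|S|)^+\ge R/2$. ∎

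Now put

$$\alpha=(1+6\delta)r/|E|,\qquad \sigma=6\delta R/t.$$

Note that

$$kD\alpha=2(1+6\delta)R/t\le1/2. \tag{8}$$

Define $(x^*,y^*)$ as follows. Let $y^*=\alpha$ at each $C'_e$, and $y^*=1$ at all other concentrators. The connections are:

- $T_{u0}$ sends $kD\alpha-\sigma$ to $C_u$ and the rest of its unit to the pool;
- $T_{ui}$, $i\ge1$, sends $\alpha$ to each $C_e$ with $u\in e$, and $1-D\alpha$ to $C_u$;
- $T_{ei}$ sends $\alpha$ to $C'_e$, $\alpha$ to the pool, and $1-2\alpha$ to $C_e$.

Amounts sent to the pool are divided equally among its concentrators. This point satisfies (i) and costs $(1+6\delta)r$.

### B. Violations That an Aggregate Does Not Detect

For the rest of this section fix an aggregate $g$ of order at most $N$. For $A\subseteq V$ and $1\le i\le k$, let $f_i(A)\in\Gamma$ be the sum of the weights of the terminals $T_{ui}$, $u\in A$.

A *plan* is a tuple $(A_0,A_1,\dots,A_k,I)$ of subsets of $V$ such that $A_0$ is independent in $G$ and

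$$f_i(A_i)=f_i(A_0)\ \ (1\le i\le k),\qquad I\subseteq A_1\cup\dots\cup A_k,\qquad |I|=R. \tag{9}$$

The terminal $T_{ui}$ will gain a connection if $u\in A_0$ and lose one if $u\in A_i$. The set $I$ will specify the terminals $T_{u0}$ that leave the pool.

A random plan is *balanced* if, for each $u$, the probability $\Pr(u\in A_i)$ has the same value $p_u$ for all $0\le i\le k$. For a balanced plan put

$$q_u=\Pr(u\in I),\qquad \omega_u=kp_u-q_u.$$

By (9), $\omega_u\ge0$ and $\sum_u q_u=R$. The next lemma is proved in Appendix A.

**Lemma 2.** Let $V'$ be an independent set with $|V'|\ge L$. There is a balanced random plan whose sets all lie in $V'$ and which has $\sum_u p_u\le(1+\delta^2)r$.

We next spread such plans over the graph.

**Lemma 3.** There is a balanced random plan such that

$$q_u\le\frac{R}{(1-2\delta)t}\quad\text{and}\quad\omega_u\le\sigma\qquad\text{for all }u\in V.$$

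*Proof.* The balanced distributions on plans form a polytope. On it, $\ell_u=q_u+\omega_u/\delta$ is a non-negative linear function.

Let $\mu$ be any probability vector on $V$. At least $\delta t$ vertices have $\mu_u\le1/((1-\delta)t)$. They contain an independent set $V'$ of size at least $\delta t/(D+1)\ge L$. The random plan of Lemma 2 has $\ell_u=0$ outside $V'$. It also has $\sum_u\omega_u\le\delta^2R$, so $\sum_u\ell_u\le(1+\delta)R$. Thus

$$\sum_u\mu_u\ell_u\le\frac{(1+\delta)R}{(1-\delta)t}\le\frac{R}{(1-2\delta)t}.$$

By the minimax theorem, a single balanced random plan has $\ell_u\le R/((1-2\delta)t)$ for every $u$. Both inequalities follow, since $\delta/(1-2\delta)\le6\delta$. ∎

Fix this random plan, and put $b_u=(q_u+\sigma)/k>0$. Then

$$b_u-p_u=(\sigma-\omega_u)/k\ge0,\qquad \sum_u b_u=(1+6\delta)r=\alpha|E|. \tag{10}$$

**Lemma 4.** There are numbers $a_{ue}\ge0$, defined for $u\in e\in E$, such that

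$$\sum_{u\in e}a_{ue}=\alpha\quad(e\in E),\qquad \sum_{e\ni u}a_{ue}=b_u\quad(u\in V).$$

*Proof.* This is a transportation problem whose total supply and demand agree by (10). By the supply-demand form of Hall's theorem, it is feasible if $\alpha|E(A)|\le\sum_{u\in A}b_u$ for all $A\subseteq V$.

Let $a=|A|/t$. Applying Lemma 3 to the vertices outside $A$ gives $\sum_{u\in A}q_u\ge R(a-2\delta)^+/(1-2\delta)$. After division by $r$ and use of (6), it suffices to show that

$$(1+6\delta)\big(a^2+\delta a(1-a)\big)\le\frac{(a-2\delta)^+}{1-2\delta}+6\delta a,\qquad0\le a\le1.$$

The left side is convex, and the right side is linear on $[0,2\delta]$ and on $[2\delta,1]$. The two sides agree at $a=0$ and at $a=1$. At $a=2\delta$ the left side is at most $2\cdot2\delta\cdot3\delta=12\delta^2$, which is the value of the right side. ∎

### C. A Point Common to All the Relaxations

**Theorem 3.** The point $(x^*,y^*)$ belongs to $\operatorname{conv}X(g)$ for every aggregate $g$ of order at most $N$. Consequently, for the network of Section IV.A,

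$$v(\mathrm{LD}_N)\le(1+6\delta)r\qquad\text{and}\qquad v(\mathrm P)\ge\lceil kr/2\rceil.$$

*Proof.* We construct a random point of $X(g)$ with mean $(x^*,y^*)$. Until the last step, the pool is treated as one site of capacity $t-R$.

Select all concentrators of cost 0. Connect each $T_{u0}$ to the pool, each $T_{ui}$ with $i\ge1$ to $C_u$, and each $T_{ei}$ to $C_e$. Every terminal is now connected once, and the pool is overloaded by $R$. We use three operations, defined for $u\in e$ and $1\le i\le k$.

- FILL$(u,e)$: Select $C'_e$ and move $T_{e1},\dots,T_{ek}$ from $C_e$ to $C'_e$. Give each of $T_{u1},\dots,T_{uk}$ an additional connection to $C_e$.
- SHIFT$(u,e)$: Perform FILL$(u,e)$ and disconnect $T_{u1},\dots,T_{uk}$ from $C_u$.
- CYCLE$(u,e,i)$: Move $T_{u0}$ from the pool to $C_u$, move $T_{ui}$ from $C_u$ to $C_e$, and move $T_{ei}$ from $C_e$ to the pool.

*Step 1.* Draw a plan from the distribution of Lemma 3. For $1\le i\le k$ and $u\in A_i$, disconnect $T_{ui}$ from $C_u$. For $u\in I$, move $T_{u0}$ from the pool to $C_u$. For each $u\in A_0$, choose one edge $e\ni u$, with probabilities $a_{ue}/b_u$, and perform FILL$(u,e)$.

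No edge is chosen twice, because $A_0$ is independent. Each $C_u$ with $u\in I$ has lost a terminal, so it has room for $T_{u0}$. The pool now holds exactly $t-R$ terminals. Thus all capacities are respected. The left side of (1) equals $\sum_{i=1}^k(f_i(A_0)-f_i(A_i))=0$.

*Step 2.* Assign to SHIFT$(u,e)$ the *rate* $(b_u-p_u)a_{ue}/b_u$, and to CYCLE$(u,e,i)$ the rate $\alpha-a_{ue}$. These rates are non-negative. Go through all these operations in a fixed order. Perform each with unconditional probability equal to its rate, but only on outcomes in which its concentrators $C_u$ and $C_e$ have not yet been altered.

We check that this is possible. Step 1 alters $C_u$ with probability at most $kp_u$. Adding the rates of all operations that involve $C_u$ gives at most

$$kp_u+(b_u-p_u)+k(D\alpha-b_u)\le kD\alpha.$$

The corresponding total for $C_e$ is

$$\sum_{u\in e}\big[a_{ue}+k(\alpha-a_{ue})\big]=(k+1)\alpha\le kD\alpha.$$

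By (8), the two totals sum to at most 1, and they include the rate of the current operation. So the probability that both concentrators are still unaltered is at least that rate. A suitably biased coin, tossed on this event, gives the required probability.

SHIFT and CYCLE respect the capacities. They preserve the load of the pool and the number of connections of every terminal. Hence (1) continues to hold.

*Step 3.* Distribute the $t-R$ terminals in the pool uniformly at random among its concentrators, $k$ to each. The outcome is a point of $X(g)$.

It remains to compute the mean. Counting its use inside SHIFT, the operation FILL$(u,e)$ occurs with probability $a_{ue}$. Therefore $C'_e$ is selected, and holds $T_{e1},\dots,T_{ek}$, with probability $\alpha$. For $1\le i\le k$ and $u\in e$ we also have

$$\begin{aligned}
\Pr(T_{ei}\text{ is in the pool})&=\textstyle\sum_{u'\in e}(\alpha-a_{u'e})=\alpha,\\
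\Pr(T_{ui}\text{ is connected to }C_e)&=a_{ue}+(\alpha-a_{ue})=\alpha,\\
\Pr(T_{ui}\text{ is connected to }C_u)&=1-p_u-(b_u-p_u)-(D\alpha-b_u)=1-D\alpha,\\
\Pr(T_{u0}\text{ is connected to }C_u)&=q_u+k(D\alpha-b_u)=kD\alpha-\sigma.
\end{aligned}$$

The terminals $T_{ei}$ and $T_{u0}$ always have exactly one connection, which determines the remaining probabilities. The mean is thus $(x^*,y^*)$, whatever the aggregate $g$. This gives the bound on $v(\mathrm{LD}_N)$, and Lemma 1 gives the bound on $v(\mathrm P)$. ∎

## V. THE WORST-CASE RATIO

We can now prove the main results.

**Theorem 4.** Let $k\ge2$ and $N\ge2$. The least number $\rho$ such that $v(\mathrm P)\le\rho\,v(\mathrm{LD}_N)$ for all instances with capacity $k$ and non-negative costs is $\rho=\lceil k/2\rceil$. The same is true if the costs are restricted to 0 and 1.

*Proof.* Since $v(\mathrm{LD}_N)\ge v(\mathrm{LD}_2)$, Theorem 2 gives $\rho\le\lceil k/2\rceil$. Theorem 3 with $r=1$ gives $\rho\ge\lceil k/2\rceil/(1+6\delta)$ for arbitrarily small $\delta$. ∎

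**Theorem 5.** For every $0<\varepsilon<1$ there is a constant $K$ with the following property. If $k\ge2$, $N\ge2$, and $n\ge Kk^2\log(kN)$, then some instance with $n$ terminals, at most $n$ concentrator sites, capacity $k$, and 0–1 costs has $v(\mathrm P)>0$ and

$$v(\mathrm P)\ge(1-\varepsilon)\,\frac k2\,v(\mathrm{LD}_N).$$

*Proof.* Take $\delta=\varepsilon/6$ and $r=\lceil\log(2k^2N/\delta^2)\rceil$. By (4), $L\le2kr\cdot8^{2/\delta^2}$. By (5) and (7), the network has at most $Kk^2\log(kN)$ terminals, where $K$ depends only on $\varepsilon$. Theorem 3 gives the inequality, since $1/(1+\varepsilon)\ge1-\varepsilon$.

To obtain exactly $n$ terminals, add terminals that reach the central site at cost 0 and all other sites at cost 1. Keep them at the central site throughout the construction. Neither bound of Theorem 3 is affected. ∎

For fixed $k$, any guarantee below $k/2$ therefore requires aggregates of order $2^{\Omega(n)}$. This is best possible up to the constant in the exponent. Indeed, take $\Gamma=\mathbb Z_2^n$ with the unit vectors as weights. In a point of $X(g)$ every terminal has an odd number of connections, hence at least one. A mixture of such points that satisfies (i) uses only feasible solutions of P, so $v(\mathrm{LD}_{2^n})=v(\mathrm P)$.

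**Corollary 1.** Let $N\ge n$, and let the capacity be unrestricted. On instances with $n$ terminals and 0–1 costs, the worst-case ratio of $v(\mathrm P)$ to $v(\mathrm{LD}_N)$ is $\Omega(\sqrt{n/\log N})$.

*Proof.* Use Theorem 5 with $\varepsilon=1/2$, $K\ge1$, and $k=\lfloor\sqrt{n/(2K\log N)}\rfloor$, noting that $\log(kN)\le2\log N$. If this $k$ is less than 2, the claim follows from $v(\mathrm P)\ge v(\mathrm{LD}_N)$. ∎

## VI. CONCLUDING REMARKS

For general non-negative costs, aggregated assignment equations of any bounded order improve the guarantee of [13] from $k$ to $\lceil k/2\rceil$ and no further. The entire improvement is already supplied by the odd-set inequalities of matching theory. Three questions remain.

(i) For odd $k$, Theorems 2 and 5 place the ratio for small exponential orders between $(1-\varepsilon)k/2$ and $(k+1)/2$. What is its exact value?

(ii) Observation (b) of Section II covers Chvátal–Gomory cuts whose multipliers on the assignment equations have a bounded common denominator. Is the ratio of the full Chvátal–Gomory closure also $\lceil k/2\rceil$?

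(iii) When $N$ is a sufficiently large polynomial in $m$ and $n$, is Corollary 1 tight up to logarithmic factors?

## APPENDIX A (PROOF OF LEMMA 2)

Put $h=\lfloor\delta^2r/2\rfloor+1$ and $w=r+h-1$. Then $h>\delta^2r/2$ and $h\le w\le(1+\delta^2/2)r\le2r$.

Let $Z\subseteq V'$ have at most $kw\le2R$ elements. By (4), the fraction of the $w$-element subsets of $V'$ that have at least $h$ elements in $Z$ is at most

$$\binom wh\Big(\frac{|Z|}{|V'|}\Big)^h\le4^r\Big(\frac{2R}{L}\Big)^{\delta^2r/2}=\frac{\delta^2}{2k^2N}. \tag{A1}$$

Denote the last number by $\beta$.

For each $1\le i\le k$, the value of $f_i$ divides the $w$-element subsets of $V'$ into at most $N$ classes, which we call $i$-classes. Choose $A_0$ uniformly among these subsets. Given $A_0$, choose $A_1,\dots,A_k$ independently, with $A_i$ uniform in the $i$-class of $A_0$. Then $f_i(A_i)=f_i(A_0)$, and each $A_i$ has the same distribution as $A_0$.

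Say that $i$ *fails* if $A_i$ has at least $h$ elements in $A_1\cup\dots\cup A_{i-1}$. Let $\varphi_i$ be the fraction of all $w$-element subsets that lie in the $i$-class of $A_0$. By (A1), given $A_0,\dots,A_{i-1}$, the probability that $i$ fails is at most $\beta/\varphi_i$. The expectation of $1/\varphi_i$ is the number of non-empty $i$-classes, which is at most $N$. Hence

$$\Pr(\text{some }i\text{ fails})\le kN\beta=\delta^2/(2k). \tag{A2}$$

If no $i$ fails, then $|A_1\cup\dots\cup A_k|\ge k(w-h+1)=R$. In this case let $I$ consist of any $R$ elements of the union.

If some $i$ fails, let $I$ consist of $R$ elements of $V'$ outside $A_0\cup\dots\cup A_k$, and add $I$ to every one of $A_0,\dots,A_k$. There is room for this, because $(k+1)w+R\le4R\le L$. The equations $f_i(A_i)=f_i(A_0)$ are preserved, since both sides increase by $f_i(I)$.

In both cases the result is a plan, as $V'$ is independent. The additions raise $\Pr(u\in A_i)$ by the same amount for all $0\le i\le k$, so the random plan is balanced. Finally, by (A2),

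$$\sum_u p_u=\mathbb E|A_0|\le w+R\,\frac{\delta^2}{2k}\le(1+\delta^2)r.\qquad∎$$

## References

[1] K. Aardal, Y. Pochet, and L. A. Wolsey, Capacitated facility location: Valid inequalities and facets. *Math. Operations Res.* **20** (1995) 562–582.

[2] N. Alon and F. R. K. Chung, Explicit construction of linear sized tolerant networks. *Discrete Math.* **72** (1988) 15–19.

[3] H.-C. An, M. Singh, and O. Svensson, LP-based algorithms for capacitated facility location. *SIAM J. Comput.* **46** (2017) 272–306.

[4] D. E. Bell and J. F. Shapiro, A convergent duality theory for integer programming. *Operations Res.* **25** (1977) 419–434.

[5] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs. *Math. Programming* **171** (2018) 331–359.

[6] A. Caprara and M. Fischetti, {0, 1/2}-Chvátal–Gomory cuts. *Math. Programming* **74** (1996) 221–235.

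[7] G. Cornuéjols, R. Sridharan, and J. M. Thizy, A comparison of heuristics and relaxations for the capacitated plant location problem. *European J. Operational Res.* **50** (1991) 280–297.

[8] J. Edmonds and E. L. Johnson, Matching: A well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, R. Guy et al., Eds. Gordon and Breach, New York (1970), pp. 89–92.

[9] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195** (2008), no. 910.

[10] A. M. Geoffrion, Lagrangean relaxation for integer programming. *Math. Programming Study* **2** (1974) 82–114.

[11] M. Guignard and S. Kim, Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Math. Programming* **39** (1987) 215–228.

[12] S. G. Kolliopoulos and Y. Moysoglou, Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. arXiv:1312.0722 (2013).

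[13] A. Mirzaian, Lagrangian relaxation for the star-star concentrator location problem: Approximation algorithm and bounds. *Networks* **15** (1985) 1–20.

[14] A. Mirzaian and K. Steiglitz, A note on the complexity of the star-star concentrator problem. *IEEE Trans. Comm.* **COM-29** (1981) 1549–1552.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin (2003).

[16] M. Singh and K. Talwar, Improving integrality gaps via Chvátal-Gomory rounding. In *Proceedings, APPROX-RANDOM 2010*, Lecture Notes in Computer Science 6302. Springer, Berlin (2010), pp. 366–379.

[17] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **2** (1982) 385–393.
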